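# Trapping of pinwheels by a free border in the Mexican hat spin model just below the columnar threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spin Hamiltonian model of orientation maps, the border of the cortical area is expected to absorb pinwheels and to meet iso-orientation contours at right angles. We show that both expectations fail in the continuum model when the inhibition $k$ is just below the columnar threshold $k_c=1/4$. An exact identity writes the Hamiltonian on a convex area as a sum of nonnegative terms, one of which makes the border stiff. Fix a number $N\ge1$ and a smooth convex shape. For $k<k_c$ close enough to $k_c$ and all large enough areas of that shape, there is a local energy minimum with net pinwheel number $N$, and an open set of maps that keep this number forever. As $k\uparrow k_c$ in areas much wider than $\sigma/(1-4k)$, where $\sigma$ is the interaction range, the pinwheels of these minima stand at a distance asymptotic to $0.030\ldots\,\sigma/(1-4k)$ from the border.

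---

Optical imaging shows that orientation preference in the visual cortex is arranged around singular points, the pinwheels [1]. Models of self-organization tend to lose these points as they relax [2]. Spin Hamiltonians with a Mexican hat interaction [3,4] give a simple picture of this process, in which a pinwheel is a vortex of an XY magnet. In the model of Cho and Kim [4], columns appear when the inhibition $k$ exceeds $k_c=1/4$, and below $k_c$ the map is expected to become uniform. That work gives the border of the area two roles: it annihilates pinwheels that collide with it, and it makes the iso-orientation contours end perpendicularly.

These are the roles of a Neumann boundary, and they are well founded for the Ginzburg–Landau energy. That energy has no nonconstant stable state in a convex domain [5]. For small cores and logarithmically bounded energy, it has none in any smooth simply connected domain [6]. For nonlocal XY energies with a nonnegative kernel, the leading vortex energy is again of Ginzburg–Landau type [7]. Stable defects have been obtained by adding a term at the boundary, such as a surface anisotropy in magnets [8,9] or a double-well potential for a scalar field [10]. In cortical models, pinwheels have been stabilized in the bulk by coupling orientation to cortical direction [11] or by additional long-range interactions [12].

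In this paper, we ask whether the border absorbs pinwheels under the Mexican hat Hamiltonian itself, with nothing added. Just below $k_c$ it can instead hold them forever, even in a disc. Cutting the interaction at a border removes long bonds more often than short ones, and the long bonds are inhibitory. The border therefore acquires a stiffness of its own, which stays positive while the bulk stiffness vanishes at $k_c$. It attracts a distant pinwheel but repels a close one. To our knowledge, this is the first proof of stable vortices in a convex domain for an isotropic, homogeneous XY pair interaction in the continuum, with a uniform ground state and no applied field or added boundary term.

We use the continuum form of the model in [4], without external stimulus. A *map* is a measurable function $S=e^{2i\phi}$ on an area $\Omega\subset\mathbb R^2$, where $\phi$ is the preferred angle. In length units with $\sigma^2=2$, the interaction and the Hamiltonian are

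$$
I(x)=\Big(1-\frac{k|x|^2}{2}\Big)e^{-|x|^2/4},\qquad
H[S]=\frac1{8\pi}\iint_{\Omega\times\Omega}I(x-y)\,|S(x)-S(y)|^2\,dx\,dy .\tag{1}
$$

The relaxation dynamics

$$
\dot\phi(x)=-\int_\Omega I(x-y)\sin\big(2\phi(x)-2\phi(y)\big)\,dy \tag{2}
$$

is a globally Lipschitz equation in $L^\infty(\Omega)$, and $H$ does not increase along it.

As in imaging, we locate pinwheels after local averaging. Let $\gamma$ be the standard Gaussian density in the plane. For $p\in\mathbb R^2$, put

$$
Z(p)=\int_\Omega\gamma(x-p)\,dx,\qquad
\langle f\rangle=\frac1{Z(p)}\int_\Omega f(x)\gamma(x-p)\,dx,\qquad U(p)=\langle S\rangle .
$$

The *pinwheels* are the zeros of $U$. The *core* is the part of $\overline\Omega$ where $|U|<1/2$. The *net pinwheel number* is the winding number of $U$ along $\partial\Omega$.

The result involves a length $\ell$ and a potential $w$:

$$
\varepsilon=1-4k,\qquad
\ell=\frac1{4\sqrt\pi\,\varepsilon}=\frac{\sigma}{4\sqrt{2\pi}\,(1-4k)},\qquad
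w(d)=-\ln 2d+2\int_0^\infty e^{-t}\ln(2d+t)\,dt .\tag{3}
$$

The function $d\,w'(d)=-1+2\int_0^\infty e^{-t}\frac{2d}{2d+t}\,dt$ increases strictly from $-1$ to $1$. Thus $w$ diverges at $0$ and $\infty$ and has a single minimum $d_*$. It solves $2d_*e^{2d_*}E_1(2d_*)=1/2$, with $E_1$ the exponential integral, which gives $d_*\approx0.305$. For a point $a$ of the upper half-plane $\mathbb H\subset\mathbb C$, define

$$
u_a(z)=\exp i\Big[\arg(z-a)+\arg(z-\bar a)-2\int_0^\infty e^{-t}\arg(z-\bar a+it)\,dt\Big].\tag{4}
$$

Fix $0<\eta<d_*$. The *collar* is the set of points of $\overline\Omega$ within distance $\eta\ell$ of $\partial\Omega$. Let $\mathcal A_N$ be the set of maps with $|U|\ge1/2$ on the collar and net pinwheel number $N$, and let $H_N=\inf_{\mathcal A_N}H$.

**Theorem.** *Let $\Omega=L\Omega_1$, where $\Omega_1$ is a bounded convex domain with $C^\infty$ boundary. Fix $N\ge1$ and $0<K_0<2\pi[w(\eta)-w(d_*)]$. There are $\varepsilon_0,\Lambda_0>0$, depending on $\Omega_1,N,\eta,K_0$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $L\ge\Lambda_0\ell$.*

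*(i) Every $S\in\mathcal A_N$ with $H[S]\le H_N+K_0\varepsilon$ has $|U|\ge3/4$ on the collar. The set $\{S\in\mathcal A_N:H[S]<H_N+K_0\varepsilon\}$ is nonempty and $L^2$-open among maps, and the dynamics (2) never leaves it.*

*(ii) The infimum $H_N$ is attained. Every minimizer is a local minimum of $H$ among all maps, in the $L^2$ topology.*

*Moreover, any sequence of these minimizers with $\varepsilon\to0$ and $L/\ell\to\infty$ has a subsequence with the following properties.*

*(iii) The core lies within $o(\ell)$ of points $c_j$, around which $U$ has winding numbers $m_j\ge1$ with sum $N$. The mutual distances of these points are much larger than $\ell$, and $\operatorname{dist}(c_j,\partial\Omega)/\ell\to d_*$.*

*(iv) In units of $\ell$, with the origin at the border point nearest to $c_j$ and the inward normal pointing upward, $U$ converges in $L^2_{\rm loc}(\mathbb H)$ to a constant multiple of $u_{id_*}^{m_j}$. The contours of this limit are perpendicular to the border only at the origin.*

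Complex conjugation gives the same result for negative $N$.

The difficulty in the proof is that a core has an unknown energy of order one, while the trap has depth of order $\varepsilon$. We first localize the energy. We then show that cores can be cut out and moved with error $o(\varepsilon)$, so that their own energy cancels from every comparison. Below, $B(x,r)$ is a disc, and $C,c$ are positive constants independent of $\varepsilon$ and $L$.

Since $I$ changes sign, Eq. (1) does not provide a nonnegative energy density. The following identity does. Its border term plays the role of the curvature term in Reilly's formula [13]. With $n$ the outer normal, define

$$
V=\langle|S-U|^2\rangle,\qquad \beta=V-|\nabla U|^2,
$$

$$
b(p)=\oint_{\partial\Omega}ds_y\int_\Omega dx\;n(y)\cdot(y-x)\,\gamma(x-p)\gamma(y-p)\,|S(x)-U(p)|^2 .
$$

**Lemma 1.** *For a bounded convex domain $\Omega$ and any bounded measurable $S:\Omega\to\mathbb C$, we have $\beta\ge0$, $b\ge0$ and*

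$$
H[S]=\int_{\mathbb R^2}e(p)\,dp,\qquad e=Z^2(\varepsilon V+2k\beta)+kb .\tag{5}
$$

*Proof.* Put $X=x-p$ and $Y=y-p$. Gaussian integration gives

$$
I(x-y)=4\pi\int(1-2k+2k\,X\cdot Y)\,\gamma(X)\gamma(Y)\,dp .
$$

Differentiation in $p$ gives $\nabla Z=Z\langle X\rangle$, $\nabla U=\langle X(S-U)\rangle$ and $\nabla(ZV)=Z\langle X|S-U|^2\rangle$. Expanding $S(x)-S(y)$ about $U(p)$ in (1), we obtain

$$
H=\int Z^2(\varepsilon V+2k\beta)\,dp+2k\int\nabla Z\cdot\nabla(ZV)\,dp .
$$

Integrate half of the last term by parts, so that it becomes $k\int[\nabla Z\cdot\nabla(ZV)-ZV\Delta Z]\,dp$. The divergence theorem gives $\nabla Z=-\oint n\,\gamma(Y)\,ds$ and $\Delta Z=-\oint n\cdot Y\,\gamma(Y)\,ds$. The bracket therefore equals $b$, which is nonnegative by convexity.

The Brascamp–Lieb inequality [14] states that $\langle|f-\langle f\rangle|^2\rangle\le\langle|\nabla f|^2\rangle$ for a standard Gaussian conditioned on a convex set. Hence the covariance matrix $\Sigma$ of $X$ satisfies $\Sigma\le1$. Let $A$ be the least-squares affine approximation to $S$ for $\langle\cdot\rangle$, with slope $q\in\mathbb C^2$. Then $\nabla U=\Sigma q$ and $V=\langle|S-A|^2\rangle+\bar q\cdot\Sigma q$. It follows that $\beta\ge\langle|S-A|^2\rangle$. ∎

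In particular, for $0\le k\le k_c$ the uniform maps are the only ground states on every bounded convex area. The states in the theorem are metastable.

From now on $\varepsilon$ is small and $L$ is large. For a map, $V=1-|U|^2$ and $\langle\,\big||A|^2-1\big|\,\rangle\le2\sqrt\beta$. If $p\in\overline\Omega$, then $\Omega\cap B(p,2)$ contains a unit disc. Equivalence of norms on quadratic polynomials, applied to $|A|^2-1$ on that disc, gives $|q|^2\le C\sqrt\beta$. Since $V\le\beta+|q|^2$, $Z\ge c$ and $|\nabla V|\le2$, we obtain

$$
V^2\le C\beta,\qquad V(p)^4\le C\int_{B(p,1)}e\qquad(p\in\overline\Omega).\tag{6}
$$

Every core point thus costs a fixed amount of energy. At bounded energy, the core is covered by a bounded number of discs of radius 2 centered in it.

At distance $c\ell$ or more from the border, we may extend $S$ by 1 and use the full Gaussian average, with $Z=1$ and $b=0$. This changes $U$, $\nabla U$ and $e$ by exponentially small amounts. In this whole-plane setting, $A=A_p$ is the first-order Taylor polynomial of $U$ at $p$, and $\beta=\langle|S-A|^2\rangle$. The Hessian $\nabla^2U=\langle(X\otimes X-1)(S-A)\rangle$ satisfies $|\nabla^2U|^2\le C\beta$.

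Where $|U|\ge1/4$, write $U=|U|e^{i\theta}$ and $S=e^{i\theta}(1+\zeta)$. For any subset $D$ of this region, with 1-neighborhood $D^+$,

$$
e\ge\varepsilon|\nabla\theta|^2+\tfrac14\beta,\qquad
|\nabla^2\theta|^2+|\nabla\theta|^4\le C\beta,\qquad
\int_D|\zeta|^2\le C\int_{D^+}\beta .\tag{7}
$$

The first two bounds follow from $|\nabla\theta|^2\le V/(1-V)\le V+16V^2$, the Hessian bound and (6). For the third, use $|\zeta|\le|S-A_p|+|A_p-U|+V$ at a point $x$. Square this, average over $p\in B(x,1)$, and integrate over $x\in D$, bounding the middle term by Taylor's formula.

Conversely, suppose a map $\tilde S$ has any representation $e^{i\tilde\theta}(1+\tilde\zeta)$ on $B(p,\lambda)$, with $\tilde\theta$ smooth and $\lambda\ge1$. Its density satisfies

$$
\tilde e(p)\le\Big\langle 1_{B(p,\lambda)}\Big[\varepsilon|\nabla\tilde\theta|^2+C\big(|\nabla^2\tilde\theta|^2+|\nabla\tilde\theta|^4+|\tilde\zeta|^2\big)\Big]\Big\rangle+C\varepsilon^4+Ce^{-\lambda^2/8}.\tag{8}
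$$

To see this, let $v$ be $e^{i\tilde\theta}$ times a cutoff supported in $B(p,\lambda)$ and equal to 1 on $B(p,\lambda/2)$. Both $\sqrt V$ and $\sqrt\beta$ are seminorms bounded by the Gaussian $L^2$ norm. The Gaussian Poincaré inequality then gives

$$
\tilde\beta\le2\langle|\nabla^2v|^2\rangle+2\langle|\tilde S-v|^2\rangle,\qquad
\tilde V\le(1+\varepsilon)\langle|\nabla v|^2\rangle+(1+\varepsilon^{-1})\langle|\tilde S-v|^2\rangle .
$$

Together with $\varepsilon^2|\nabla\tilde\theta|^2\le|\nabla\tilde\theta|^4+\varepsilon^4$, these prove (8).

We mostly take $\lambda=h:=\ln(1/\varepsilon)$. The last two terms of (8) then contribute $O(\varepsilon^2)$ over an area $O(\ell^2)$. The difference $\tilde e(p)-e(p)$ is equally negligible wherever $\tilde S/S$ is constant on $B(p,h)$. For a function $v$ that varies smoothly on the scale $\ell$, Taylor's formula gives

$$
e=\varepsilon|\nabla v|^2+O(\varepsilon^4).\tag{9}
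$$

Now we cut out a cluster of cores. Fix $\delta>0$ and put $R=\delta\ell$. A *cap of charge $m$* is a map on the plane that equals $e^{im\arg x}$ outside $B(0,R/2)$. Its *energy* is the integral of its density over $B(0,R)$.

**Lemma 2.** *Let $\varepsilon\to0$. Consider maps on the plane with $|U|\ge1/4$ in $B(0,2R)$ outside a fixed number of discs $B(x_i,2)$, where $|x_i|=o(R)$. Suppose $U$ winds $m$ times along $|x|=R$. Then there are caps of charge $m$ with energy at most $\int_{B(0,R)}e+o(\varepsilon)$.*

*Proof.* It suffices to prove this along a subsequence of any given sequence. Merge discs until they have a common fixed radius and their mutual distances diverge. Their winding numbers $m_i$ are bounded, because $|\nabla\theta|\le4$. Put

$$
r(x)=\min_i|x-x_i|,\qquad \Theta=\sum_i m_i\arg(x-x_i),\qquad \psi=\theta-\Theta .
$$

Outside the discs, $\psi$ is single-valued and $|\nabla\psi|\le C$. Also $|\nabla\Theta|\le C/r$ and $|\nabla^2\Theta|\le C/r^2$.

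It is enough to find a map $\tilde S$ that equals $e^{i\Theta}$ outside $B(0,R/8)$ and satisfies $\int_{B(0,R)}(\tilde e-e)\le o(\varepsilon)$. Indeed, $\Theta-m\arg x$ tends smoothly to zero on the rescaled annulus $R/4<|x|<R/2$. By (9), it can be cut off there at cost $o(\varepsilon)$. We find $\tilde S$ by two applications of the hole-filling method [15].

*Step 1: cutting along level sets of the phase.* Let $\psi_i$ be a value of $\psi$ on the $i$th circle. With $\rho=\varepsilon^{-1/2}$, define

$$
\tau=\max\Big(1,\ h^{-2}\min_i|\psi-\psi_i|,\ r/\rho\Big),
$$

and set $\tau=1$ in the discs. Since $|\nabla\tau|\le Ch^{-2}$, this function varies by less than 1 on any disc of radius $h$.

Fix an integer $5\le j\le h^2$. Choose a smooth function $P$ with $P(0)=0$, $0\le P'\le1$ and $|P''|\le1$. We require $P'=1$ within distance $jh^2$ of $\{\psi_i\}$ and $P'=0$ beyond distance $(j+1)h^2$, so that $|P|\le Ch^4$. Choose a cutoff $\chi$ equal to 1 for $r\le j\rho$ and to 0 for $r\ge(j+1)\rho$, with $|\nabla^l\chi|\le C\rho^{-l}$. Define $\tilde S$ by

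$$
\tilde\theta=\Theta+\chi P(\psi),\qquad \tilde\zeta=\zeta\,1_{\{\tau<j\}} .
$$

On $\{\tau<j\}$ the ratio $\tilde S/S$ is locally constant, and we continue it as a constant into each disc. Thus $\tilde e-e$ is negligible on $\{\tau\le j-1\}$.

On the rest of $B(0,R)$ we apply (8), which involves only points with $\tau>j-2$. Put

$$
\mu_j=\int_{B(0,R)\cap\{\tau>j\}}(e+r^{-4}).
$$

Terms containing $\tilde\zeta$ or derivatives of $\psi$ vanish for $\tau>j+1$. By (7), they contribute at most $C(\mu_{j-3}-\mu_{j+2})+C\varepsilon h$. Terms with all derivatives on $\chi$ are at most $Ch^{16}\rho^{-4}$ on an area $Ch^4\rho^2$, so they contribute at most $C\varepsilon h^{20}$. Derivatives of $\Theta$ contribute at most $C\varepsilon h+C\int_{\{\tau>j-2\}}r^{-4}$.

To control the last integral, let $s$ be the least value of $r$ on $\{\tau\ge j+1\}$. If $s\ge\rho$, then $s^{-2}\le\varepsilon$. If $s<\rho$, the truncation of $\tau$ to $[j,j+1]$ has oscillation 1 on some disc $B(x_i,s)$. Morrey's inequality on that disc gives $s^{-2}\le C\int_{\{j<\tau<j+1\}}|\nabla\psi|^4$. In either case,

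$$
\int_{\{\tau>j+1\}}r^{-4}\le Cs^{-2}\le C(\mu_j-\mu_{j+1})+C\varepsilon .
$$

Collecting these bounds and subtracting the old energy on $\{\tau>j-1\}$, we find

$$
\int_{B(0,R)}(\tilde e-e)\le C(\mu_{j-3}-\mu_{j+2})-\mu_{j+2}+C\varepsilon h^{20}.
$$

If the right side is nonpositive for some $j$, we are done. Otherwise $\mu_{j+2}\le\frac{C}{C+1}\mu_{j-3}+\varepsilon h^{20}$ for all these $j$. Iterating about $h^2/5$ times from $\mu_2\le C\varepsilon^{-2}$ gives

$$
\int_{B(0,R)\cap\{r>h^2\rho\}}e\le C\varepsilon h^{20}.\tag{10}
$$

*Step 2: cutting along circles.* Assume (10). Along a subsequence, all ratios $\ln|x_i-x_{i'}|/h$ converge. Choose $1/2<\nu<\nu'<1$ so that no limit lies in $[\nu,\nu']$. The points then fall into classes of diameter $o(\varepsilon^{-\nu})$, separated by at least $\varepsilon^{-\nu'}$. Keep one point from each class, give it the total winding number of its class, and redefine $r,\Theta,\psi$ accordingly.

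For $0\le j\le(\nu'-\nu)h$, put

$$
r_j=2^j\varepsilon^{-\nu},\qquad D_j=B(0,R)\cap\{r>r_j\},\qquad T_j=\int_{D_j}(\beta+\varepsilon|\nabla\psi|^2).
$$

Then $r_j=o(\varepsilon^{-\nu'})$ and $r_j^{-2}=o(\varepsilon)$. By (7) and (10), $T_0\le C\varepsilon h^{20}$.

The phase $\Theta$ is harmonic. On each boundary circle of $D_j$, its normal derivative has mean zero and is $o(1/\text{radius})$. Integration by parts and the trace inequality give $|\int_{D_j}\nabla\Theta\cdot\nabla f|\le o(1)\|\nabla f\|_{L^2(D_j)}$ for all $f\in H^1(D_j)$, uniformly in $j$. With (7), this yields

$$
\int_{D_j}e\ge\varepsilon\int_{D_j}|\nabla\Theta|^2+\tfrac14T_j-o(\varepsilon).
$$

Let $1\le j\le(\nu'-\nu)h-2$. Around each $x_i$, subtract from $\psi$ its mean over the annulus $r_{j+1}<|x-x_i|<r_{j+2}$, and cut the result off across that annulus. Call this function $\tilde\psi$, and take $\tilde\theta=\Theta+\tilde\psi$ and $\tilde\zeta=\zeta\,1_{\{r<r_{j+1}\}}$. Inside $B(x_i,r_{j+1})$, the new map is a constant rotation of $S$. Equations (7) and (8), with the $L^2$ and $L^4$ Poincaré inequalities on the annuli, give

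$$
\int_{D_j}\tilde e\le\varepsilon\int_{D_j}|\nabla\Theta|^2+C(T_{j-1}-T_{j+2})+o(\varepsilon).
$$

Here $r_j^{-2}=o(\varepsilon)$ controls both $\int r^{-4}$ and the cutoff terms in $\nabla^2\tilde\psi$. The enlargement of $D_j$ by $h$ in (8) adds only $O(\varepsilon h/r_j)$ to the first term. Therefore

$$
\int_{B(0,R)}(\tilde e-e)\le C(T_{j-1}-T_{j+2})-\tfrac14T_{j+2}+o(\varepsilon).
$$

For some $j$, the first two terms on the right sum to at most $\varepsilon/h$. Otherwise $T_{j-1}\ge(1+c)T_{j+2}$ and $T_{j-1}\ge c\varepsilon/h$ for every $j$. This would give $T_0\ge\varepsilon^{1-c'}$ for some $c'>0$, contrary to our bound on $T_0$. ∎

Outside the caps, the relevant energy will turn out to be a half-plane functional. Write $z=z_1+iz_2$. Given distinct points $a_j\in\mathbb H$ with integer charges $m_j$, put

$$
F_\delta[u]=\int_{\mathbb H_\delta}|\nabla u|^2+\int_{z_2=0}|\partial_1u|^2,\qquad
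\mathbb H_\delta=\mathbb H\setminus\bigcup_jB(a_j,\delta).\tag{11}
$$

For $u=e^{i\theta}$, its natural boundary condition is $\partial_2\theta+\partial_1^2\theta=0$, a condition of Wentzell type. We compute its renormalized energy in the manner of Bethuel, Brezis and Hélein [16]. The function

$$
G(z,a)=-\ln|z-a|-\ln|z-\bar a|+2\int_0^\infty e^{-t}\ln|z-\bar a+it|\,dt
$$

is the classical Green function for the Robin condition $\partial_2G=G$ at $z_2=0$. It is positive, since $|z-\bar a+it|>|z-\bar a|\ge|z-a|$. Its regular part at $z=a$ is $w(\operatorname{Im}a)$.

Let $u_*=e^{i\theta_*}=\prod_ju_{a_j}^{m_j}$ and $\Phi=\sum_jm_jG(\cdot,a_j)$. Then $\nabla\theta_*=(\partial_2\Phi,-\partial_1\Phi)$, so $\theta_*$ is harmonic and satisfies the Wentzell condition. At infinity, $u_*=1+O(|z|^{-1})$ and $\nabla\theta_*=O(|z|^{-2})$. Green's formula for $\int|\nabla\Phi|^2+\int_{z_2=0}\Phi^2$ gives, as $\delta\to0$,

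$$
F_\delta[u_*]=2\pi\sum_jm_j^2\Big[\ln\frac1\delta+w(\operatorname{Im}a_j)\Big]+2\pi\sum_{i\ne j}m_im_jG(a_i,a_j)+o(1).\tag{12}
$$

Any unit-valued $u$ with the same charges and finite $F_\delta$ has the form $u_*e^{i\psi}$, with $\psi$ single-valued. The cross term in $F_\delta[u]$ reduces to $2\sum_j\oint\psi\,\partial_n\theta_*$ over the small circles. Nothing comes from infinity, as one sees by first truncating $\psi$. On those circles, $\partial_n\theta_*$ is bounded and has mean zero, so the cross term is at most $C\delta\|\nabla\psi\|_2$ in size. Hence

$$
F_\delta[u]\ge F_\delta[u_*]+\tfrac12\int_{\mathbb H_\delta}|\nabla\psi|^2-C\delta^2 .\tag{13}
$$

We can now reassemble caps near the border. Suppose the closed discs $\overline B(a_j,\delta)$ are disjoint and lie above height $\eta$. A *trial map* is a smooth unit-valued function on $\overline{\mathbb H}\setminus\{a_j\}$ that equals 1 outside a bounded set and is a constant multiple of $e^{im_j\arg(z-a_j)}$ on a neighborhood of each disc.

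**Lemma 3.** *Let $\varepsilon\to0$ and $L/\ell\to\infty$. Fix finitely many trial maps $u$ with total charge $N$, and take a cap of the matching charge for each of their discs. Then*

$$
H_N\le\sum(\text{cap energies})+\varepsilon\sum_uF_\delta[u]+o(\varepsilon).\tag{14}
$$

*Proof.* Changing each $u$ in a thin boundary strip, at arbitrarily small cost in $F_\delta$, we may assume $\partial_2u=0$ at $z_2=0$. Enlarge the trial maps by $\ell$ and place them at border points separated by distances of order $L$. Use boundary normal coordinates below height $\eta/2$ and a rigid motion above height $\eta$, interpolating in between. Since $\ell/L\to0$, these rescaled charts converge smoothly to a rigid motion on bounded sets.

Insert the caps, multiplied by suitable constant phases, and extend by 1. The resulting map varies slowly near the collar and belongs to $\mathcal A_N$.

Let $v$ be the function obtained by filling the discs $B(a_j,\delta/2)$ with fixed smooth complex values instead of caps. In (1), use the midpoint $p$ and the difference $\xi$ of the two points. Then

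$$
|v(p+\xi/2)-v(p-\xi/2)|^2=|\xi\cdot\nabla v(p)|^2+O(\varepsilon^4|\xi|^4),
$$

and the error contributes $O(\varepsilon^2)$ to $H[v]$. The midpoints range over $\Omega$ minus a border layer. Its thickness is at most $|\xi|/2$ and tends to $|\xi\cdot n|/2$. The two moments needed are

$$
\frac1{8\pi}\int I(\xi)\,\xi_1^2\,d\xi=\varepsilon,\qquad
-\frac1{16\pi}\int I(\xi)\,\xi_1^2|\xi_2|\,d\xi=\frac{5k-1}{\sqrt\pi}.
$$

Since $\partial_nv=0$, dominated convergence gives

$$
H[v]=\varepsilon\int_\Omega|\nabla v|^2+\frac{5k-1}{\sqrt\pi}\oint_{\partial\Omega}|\partial_sv|^2\,ds+o(\varepsilon).\tag{15}
$$

The border coefficient tends to $1/(4\sqrt\pi)=\varepsilon\ell$, so after rescaling both terms carry the factor $\varepsilon$.

Restoring the caps changes $v$ only far from the border. Up to exponentially small errors, the change in $H$ is therefore the change in the whole-plane density over the discs. By (9), it replaces $\varepsilon\int|\nabla v|^2$ on each disc by the cap energy. This proves (14). ∎

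Cutting off the phase of $u_{id_*}^m$ near infinity, and its smooth part near $id_*$, gives a trial map with

$$
F_\delta=2\pi m^2\Big[\ln\frac1\delta+w(d_*)\Big]+o(1)\qquad(\delta\to0).\tag{16}
$$

The cap $e^{iN\arg x}$ has bounded energy, by (8) with $\lambda=|p|/2$ for $|p|\ge2$. Lemma 3 thus shows that $\mathcal A_N$ is nonempty and $H_N\le C$.

We turn to the proof of the theorem. Fix $K\ge0$ and consider any sequence with

$$
\varepsilon\to0,\qquad L/\ell\to\infty,\qquad S\in\mathcal A_N,\qquad H[S]\le H_N+K\varepsilon .
$$

By (6), the core is covered by a bounded number of discs of radius 2, centered outside the collar. Pass to a subsequence along which all distances between the centers, and from them to the border, converge in $[0,\infty]$ in units of $\ell$. Centers at limiting distance zero form a *cluster*.

Cluster $j$ has a representative center $c_j$, a limiting distance $d_j\in[\eta,\infty]$ from the border, and a charge $m_j$, the winding number of $U$ around it. The charges are bounded, so we may take them constant. Their sum is $N$.

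For small fixed $\delta$, let $E_\delta$ be the integral of $e$ outside the discs $B(c_j,\delta\ell)$. Cap the clusters of nonzero charge by Lemma 2 and reassemble them by Lemma 3. Their energies cancel against those in $H[S]$, leaving

$$
E_\delta+\sum_{m_j=0}\int_{B(c_j,\delta\ell)}e\le\varepsilon\Big(K+\sum_uF_\delta[u]\Big)+o(\varepsilon)\tag{17}
$$

for any trial maps carrying the nonzero charges. By (6), there are no clusters of charge zero. Moreover $E_\delta=O(\varepsilon)$, so (6) also shows that

$$
|U|\to1\quad\text{uniformly on }\overline\Omega\setminus\bigcup_jB(c_j,2\delta\ell).\tag{18}
$$

All charges have the same sign. Indeed, (7) on annuli around the clusters gives

$$
\liminf E_\delta/\varepsilon\ge2\pi\sum_jm_j^2\ln(1/\delta)-C,
$$

with $C$ independent of $\delta$. Suppose $m_1m_2<0$, and place these two charges $4\delta$ apart in one trial map. Near the pair, use the phase $m_1\arg(z-a_1)+m_2\arg(z-a_2)$, adjusted around the two discs at a cost independent of $\delta$. With (16) for the other charges, this gives

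$$
\sum_uF_\delta[u]\le2\pi\Big(\sum_jm_j^2+2m_1m_2\Big)\ln(1/\delta)+C,
$$

which contradicts (17) for small $\delta$. Since $N\ge1$, every $m_j$ is positive.

Next we bound $E_\delta$ sharply from below. Call a maximal set of clusters at finite limiting distances a *group*. Rescale by $\ell$ around a group, using boundary normal coordinates if its $d_j$ are finite. Since $e\ge\varepsilon Z^2|\nabla U|^2$, the rescaled $U$ is locally bounded in $H^1$ away from the clusters, up to the border.

A diagonal subsequence converges weakly to a limit $u$, which is unit-valued by (18). It has winding number $m_j$ around the limit $a_j$ of $c_j$, because on almost every small circle a subsequence converges uniformly. As $Z\to1$ away from the border, the term $\varepsilon Z^2V$ controls $\int|\nabla u|^2$ with constant one. If the $d_j$ of the group were infinite, $u$ would be defined on the whole plane with positive total charge, and this integral would diverge at infinity. Hence all $d_j$ are finite.

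The term $kb$ supplies the boundary integral in (11). Return to unscaled normal coordinates, with $p=(s,t)$ and $x=(s',t')$, and let $\gamma_1$ be the one-dimensional standard Gaussian. The weight of $|S(x)-U(p)|^2$ in $b(p)$ converges, uniformly for bounded $s'-s,t,t'$, to

$$
\gamma_1(s'-s)\,\omega(t,t'),\qquad \omega=t'\gamma_1(t)\gamma_1(t'-t),\qquad \iint_{t'>0}\omega\,dt\,dt'=\frac1{\sqrt\pi}.
$$

Given $\kappa>0$, approximate $\gamma_1$ and $\sqrt\pi\,\omega$ by smooth, compactly supported probability densities $\alpha(s)$ and $\varpi(t,t')$. We take $\varpi$ supported in $t'>0$ and require

$$
\int\frac{\alpha'^2}{\gamma_1}\;\iint\frac{\varpi^2}{\omega}\le(1+\kappa)\sqrt\pi .
$$

Define the border average

$$
g(s)=\iiint\alpha(s'-s)\,\varpi(t,t')\,S(s',t')\,ds'\,dt\,dt' .
$$

Since $\int\alpha'=0$, we may replace $S$ by $S-U(s,t)$ in the formula for $g'(s)$. The Cauchy–Schwarz inequality, with $k\to1/4$, then gives

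$$
\ell\,|g'(s)|^2\le\frac{1+\kappa+o(1)}{\varepsilon}\int kb(s,t)\,dt,
$$

where $t$ runs over a fixed bounded interval. Also $|g(s)-U(s,0)|^2\le CV(s,0)\to0$ by (18). The rescaled $g$ therefore converges locally in $L^2$ to the trace of $u$. Lower semicontinuity, followed by $\kappa\to0$, yields

$$
\liminf E_\delta/\varepsilon\ge\sum_{\rm groups}F_\delta[u].\tag{19}
$$

Bound the right side of (19) from below by (12) and (13), writing $u=u_*e^{i\psi}$ in each group. In (17), give each cluster its own trial map (16). The terms in $\ln(1/\delta)$ cancel, and letting $\delta\to0$ gives

$$
2\pi\sum_jm_j^2\big[w(d_j)-w(d_*)\big]+\sum_{\rm groups}\Big[2\pi\sum_{i\ne j}m_im_jG(a_i,a_j)+\tfrac12\int_{\mathbb H}|\nabla\psi|^2\Big]\le K .\tag{20}
$$

Every term on the left is nonnegative, and the four assertions follow.

(i) If the collar bound failed for every choice of $\varepsilon_0$ and $\Lambda_0$, we could take a sequence of counterexamples with $K=K_0$. Equation (20) excludes $d_j=\eta$, so all $d_j>\eta$. By (18) with small $\delta$, $|U|\to1$ on the collar, a contradiction.

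Openness follows because $H$ and $U|_{\overline\Omega}$ depend continuously on $S\in L^2$. Along (2) the energy stays below $H_N+K_0\varepsilon$. The set of times at which the map lies in $\mathcal A_N$ is closed by continuity and open by the collar bound. It therefore contains all positive times.

(ii) On maps, $H$ equals a constant minus $\frac1{4\pi}\iint I(x-y)\overline{S(x)}S(y)\,dx\,dy$. Use this formula to extend $H$ to functions with $|S|\le1$. The extension is weakly continuous. It is strictly concave, because $\hat I(q)=4\pi(1-2k+2k|q|^2)e^{-|q|^2}>0$.

A minimizing sequence has a weak limit $S$ with energy $H_N$. Its local averages converge uniformly on $\overline\Omega$, so the limit has winding number $N$ and $|U|\ge3/4$ on the collar. Suppose $|S|<1$ on a set of positive measure. Then there is $f\ne0$ with $|f|\le1/8$ and $|S\pm f|\le1$. One of $S\pm f$ has energy below $H_N$. It is a weak limit of rapidly oscillating maps, which eventually lie in $\mathcal A_N$, a contradiction. Thus $S$ is a map. By (i), all maps close to a minimizer in $L^2$ lie in $\mathcal A_N$, so every minimizer is a local minimum.

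(iii) For minimizers, (20) holds with $K=0$. Hence every $d_j$ equals $d_*$. Since $G>0$, each group consists of a single cluster.

(iv) Equation (20) also makes $\psi$ constant, which identifies the limit. Its contours are perpendicular to the border where the normal derivative of its phase, $-m_j\partial_1G$, vanishes. On the border,

$$
G(z_1,id_*)=\int_0^\infty e^{-t}\ln\frac{z_1^2+(d_*+t)^2}{z_1^2+d_*^2}\,dt,
$$

and its derivative vanishes only at $z_1=0$. This completes the proof of the theorem. ∎

The length $\ell$ is the ratio of the border stiffness to the bulk stiffness in (15). From much farther than $\ell$, a pinwheel sees a Neumann border and is attracted, since $w\sim\ln d$. From much closer, it sees a border along which the orientation is nearly frozen and is repelled, since $w\sim-\ln d$. A description by the bulk stiffness alone misses the second regime, whose width diverges at $k_c$.

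The trap does not rely on lattice pinning, and it survives discretization. For fixed $k$ and $L$ as in the theorem, the normalized lattice Hamiltonian converges to (1) uniformly on piecewise constant maps as the spacing tends to zero. Once the error is below $K_0\varepsilon/4$, part (i) confines every lattice trajectory that starts in $\mathcal A_N$ with $H<H_N+K_0\varepsilon/4$.

The theorem gives no numerical value for $\varepsilon_0$, and it does not cover the columnar regime $k>k_c$ or the threshold itself. It does not estimate how often a random initial map is captured. For $N=1$ it yields a single cluster of charge one, but for larger $N$ we have not shown that every $m_j$ equals one. Since the border coefficient in (15) is positive for all $k>1/5$, it is natural to ask how far on either side of $k_c$ the trapping persists.

---

[1] T. Bonhoeffer and A. Grinvald, Nature **353**, 429 (1991).

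[2] F. Wolf and T. Geisel, Nature **395**, 73 (1998).

[3] J. D. Cowan and A. E. Friedman, in *Advances in Neural Information Processing Systems 3* (1990), p. 26.

[4] M. W. Cho and S. Kim, *Understanding visual map formation through vortex dynamics of spin Hamiltonian models*, Phys. Rev. Lett. **92**, 018101 (2004); arXiv:physics/0306047.

[5] S. Jimbo and Y. Morita, Nonlinear Anal. **22**, 753 (1994).

[6] S. Serfaty, Indiana Univ. Math. J. **54**, 199 (2005).

[7] M. Solci, *Nonlocal-interaction vortices*, arXiv:2302.06526.

[8] V. E. Kireev and B. A. Ivanov, *Inhomogeneous states in a small magnetic disk with single-ion surface anisotropy*, arXiv:cond-mat/0211265.

[9] A. O. Leonov and M. Mostovoy, *Edge states and skyrmion dynamics in nanostripes of frustrated magnets*, arXiv:1605.08645.

[10] X. Cabré, N. Cónsul, and M. Kurzke, *Minimizers for boundary reactions: renormalized energy, location of singularities, and applications*, arXiv:2603.06435.

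[11] H. Y. Lee, M. Yahyanejad, and M. Kardar, Proc. Natl. Acad. Sci. USA **100**, 16036 (2003).

[12] F. Wolf, Phys. Rev. Lett. **95**, 208701 (2005).

[13] R. C. Reilly, Indiana Univ. Math. J. **26**, 459 (1977).

[14] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[15] K.-O. Widman, Manuscripta Math. **5**, 299 (1971).

[16] F. Bethuel, H. Brezis, and F. Hélein, *Ginzburg–Landau Vortices* (Birkhäuser, Boston, 1994).
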